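\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Order Reduction of Optimal Control Systems\\ and the Linearity of the Adjoint Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borovikov related the mappings that preserve normal extremals of non-degenerate optimal control systems to observable morphisms of their Hamiltonian systems. We give a short proof of this correspondence. As in the original proof, the Hamiltonian morphism is built locally, near regular points. Its missing components are Lagrange multipliers, so they satisfy linear equations and are found by Cramer's rule. The original statement also says that the Hamiltonian morphism can be taken to have full rank. We show by a linear-quadratic example that this is false in general. For reductions that do not raise the state dimension, we give a necessary and sufficient condition for it to hold near a regular point.
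\end{abstract}

\section{Introduction}

The usual way to lower the order of an optimal control problem is to divide it by a symmetry group; see \cite{oh}, \cite{ils}. A wider class of reductions appears if one asks only for a mapping that carries solutions to solutions. For control systems without a cost, this categorical view is surveyed in \cite{el}.

Borovikov \cite{bo}, extending work of Chernoplekov on variational problems, applied this view to the \emph{Lagrangian systems}
$$
\int_0^T L(q,u)\,dt\to extr,\qquad \dot q=f(q,u).
$$
A morphism is a mapping that preserves extremals, and a factorization is a morphism that is a surjective submersion. The maximum principle attaches Hamiltonian systems $HS$, $HS'$ to non-degenerate Lagrangian systems $LS$, $LS'$. The main result of \cite{bo}, Proposition~4, states:
\begin{quote}
$(*)$ $LS'$ is a factorization of $LS$ if and only if $HS'$ is an observable factorization of $HS$.
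\end{quote}
The hard part is to lift a morphism of Lagrangian systems to the cotangent bundles. In \cite{bo} this is done near regular points, by a lemma on arbitrary vector fields. That lemma forms an infinite system of nonlinear equations, distinguishes two cases by its rank, completes it with first integrals of a product field, and applies Elkin's results on partial differential equations with identical principal part. We know of no other proof.

The closest later work is in sub-Riemannian geometry. Continuing \cite{ze}, Jean, Maslovskaya and Zelenko \cite{jmz} lift an equivalence of geodesics to the cotangent bundle and derive a linear algebraic system for the lift. They work near ample covectors, where a jet of the geodesic determines the covector. In the setting of \cite{bo} the mapping lowers the dimension, and an extremal may have many covectors.

Our proof also rests on linearity. We integrate the adjoint equation along the image of an extremal and impose the stationarity condition at finitely many times. This gives a finite linear system for the initial covector, and Cramer's rule gives the lift. The construction needs no case distinction, no completion by first integrals and no results on partial differential equations. Regularity is needed only to keep the dimension of the solution space constant.

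Statement $(*)$ itself needs a correction. The proof in \cite{bo} produces an observable morphism but does not show that it is a submersion. Example~1 shows that there may be no such submersion, even locally. So the ``only if'' part of $(*)$, read literally, is false, and we do not claim it. Proposition~\ref{main} proves the ``if'' part in full, and proves the existence of the observable morphism near all the regular points of \cite{bo}. Proposition~\ref{rank} gives the exact condition under which this local morphism can be made a factorization, when $LS'$ has no more state variables than $LS$.

\section{Lagrangian and Hamiltonian Systems}

All functions and mappings are $C^\infty$. Covectors are rows, a variable used as a subscript denotes a partial derivative, and $\Lie$ is the Lie derivative. We consider two systems
\begin{align*}
LS:&\quad \int_0^T L(q,u)\,dt\to extr, & \dot q&=f(q,u), & q&\in M,\ u\in U=\mathbb{R}^m,\\
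LS':&\quad \int_0^T Q(y,v)\,dt\to extr, & \dot y&=F(y,v), & y&\in N,\ v\in V=\mathbb{R}^\mu,
\end{align*}
where $M\subset\mathbb{R}^n$ and $N\subset\mathbb{R}^\nu$ are open and $m,\mu\ge1$. Their Pontryagin functions are $\mathcal{H}=pf-L$ and $\mathcal{T}=xF-Q$. As in \cite{bo}, both systems are always assumed non-degenerate.

\begin{definition}
$LS$ is non-degenerate if $f_u$ has rank $m$ everywhere and the equation $\mathcal{H}_u=0$ has exactly one solution $u=\hat u(p,q)$, which is smooth on $T^*M$.
\end{definition}

The system $HS$ has the Hamiltonian $\mathcal{H}(p,q,\hat u(p,q))$. We denote its vector field by $h$ and its flow by $e^{th}$, and we put
$$
\Delta:T^*M\to M\times U,\qquad \Delta(p,q)=(q,\hat u(p,q)).
$$
The corresponding objects for $LS'$ are $\hat v$, $HS'$, $g$ and $\Delta'$.

The fibre of $\Delta$ over $(q,u)$ is the nonempty affine space $\{p: pf_u=L_u\}$. Differentiating $\mathcal{H}_u(p,q,\hat u)=0$ in $p$ gives $\mathcal{H}_{uu}\hat u_p=-f_u^{\top}$. Hence $\mathcal{H}_{uu}$ is invertible at $u=\hat u$, and $\hat u_p$ has rank $m$. So \emph{$\Delta$ is a surjective submersion with affine fibres}. The same holds for $\mathcal{T}_{vv}$ and $\Delta'$.

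The \emph{extremals} of $LS$ are the images under $\Delta$ of the trajectories of $h$. These are the normal extremals, the ones with which \cite{bo} works. Since $\mathcal{T}_v=0$ exactly when $v=\hat v$, a solution $\gamma(t)=(y(t),v(t))$ of $\dot y=F(y,v)$ is an extremal of $LS'$ if and only if some $x(t)$ satisfies
\begin{align}
\dot x&=Q_y-xF_y, \label{adj}\\
xF_v&=Q_v \label{stat}
\end{align}
along $\gamma$. The curves $(x(t),y(t))$ obtained in this way are the trajectories of $g$ over $\gamma$.

\begin{definition}
A solution $x(t)$ of (\ref{adj}), (\ref{stat}) is a multiplier of the extremal $\gamma$. The multipliers form an affine space, whose dimension is the corank of $\gamma$.
\end{definition}

\section{Morphisms of Optimal Control Systems}

\begin{definition}
A mapping $\psi:M\times U\to N\times V$ is a morphism if it takes extremals to extremals. A mapping $\phi=(x,y):T^*M\to T^*N$ is a morphism if it takes trajectories of $h$ to trajectories of $g$. It is observable if $y$ and $\Lie_h y$ are constant on the fibres of $\Delta$. We say that $\phi$ covers $\psi$ if $\Delta'\circ\phi=\psi\circ\Delta$.
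\end{definition}

These notions have local versions, in which $T^*M$ is replaced by a ball $W\subset T^*M$ and $M\times U$ by $\Delta(W)$, and only trajectories in $W$ are considered. A local factorization is a local morphism that is a submersion; it is then onto an open set.

We say that a morphism $\psi$ \emph{pairs} $z_0\in T^*M$ with $w_0\in T^*N$ if
$$
\psi\Delta(e^{th}z_0)=\Delta'(e^{tg}w_0)\quad\text{for small }|t|.
$$
By the definition of a morphism, every $z_0$ is paired with at least one $w_0$.

\begin{definition}
Let $r(w)$ be the rank at $w\in T^*N$ of the differentials of the functions $\Lie_g^j y^i$, $1\le i\le\nu$, $j\ge0$. The point $w$ is regular if $g(w)\ne0$ and $r$ is constant near $w$.
\end{definition}

In \cite[Definition 9]{bo} a point $(y,v)$ is called regular when every point of its $\Delta'$-fibre is regular, and likewise for $(q,u)$. Thus part 2 below applies whenever $\Delta(z_0)$ and $\psi\Delta(z_0)$ are regular in that sense.

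\begin{proposition}\label{main}
Let $LS$ and $LS'$ be non-degenerate. The given morphism in each part may be global or local.
\begin{enumerate}
\item Every observable morphism $\phi:HS\to HS'$ covers a unique morphism $\psi:LS\to LS'$. If $\phi$ is a factorization, so is $\psi$.
\item Let a morphism $\psi:LS\to LS'$ pair a point $z_0$, where $h(z_0)\neq0$, with a regular point $w_0$. Then near $z_0$ it is covered by an observable morphism $\phi:HS\to HS'$ with $\phi(z_0)=w_0$.
\end{enumerate}
\end{proposition}

Proof. \emph{Part 1.} Here the idea is that of \cite{bo}. Write $\Delta'\phi=(y,v)$. Since $\phi$ is a morphism, $\Lie_h y=F(y,v)$. On a fibre of $\Delta$ both $y$ and $\Lie_h y$ are constant, so $F_v\,dv=0$ there, and hence $dv=0$. The fibres are connected, so $\Delta'\phi=\psi\Delta$ for a unique $\psi$, which is smooth because $\Delta$ is a surjective submersion. This identity shows that $\psi$ takes extremals to extremals, and that it is a surjective submersion if $\phi$ is one.

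\emph{Part 2.} Take a small hypersurface $S$ through $z_0$ transversal to $h$, so that $(t,s)\mapsto e^{th}s$, with $s\in S$ and $|t|\le\varepsilon$, is a chart. The curves
$$
\gamma_s(t)=\psi\Delta(e^{th}s)=(y(t,s),v(t,s)),\qquad |t|\le\varepsilon,
$$
are extremals of $LS'$. For small $S$ and $\varepsilon$ they all have the same corank $d$. This is the only use of the regularity of $w_0$, and it is checked in Lemma~\ref{corank}.

Let $x(t,s,\xi)$ be the solution of the linear equation (\ref{adj}) along $\gamma_s$ with $x(0)=\xi$. It is smooth in all its arguments and affine in $\xi$. So condition (\ref{stat}), imposed for all $|t|\le\varepsilon$, is a system of linear equations for $\xi\in\mathbb{R}^\nu$ with coefficients smooth in $s$. Its solution set $\Lambda_s$ is a nonempty affine space of dimension $d$.

Choose $\nu-d$ of these scalar equations whose linear parts are independent at $s=z_0$. For nearby $s$ they remain independent. They then define a $d$-dimensional affine space that contains $\Lambda_s$, and so equals $\Lambda_s$. Give the $d$ free coordinates of $\xi$ any values that are smooth in $s$ and agree with those of $w_0$ at $s=z_0$. Cramer's rule yields a smooth $\xi(s)\in\Lambda_s$. Put
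\begin{equation}\label{lift}
\phi(e^{th}s)=\bigl(x(t,s,\xi(s)),\,y(t,s)\bigr).
\end{equation}
For each $s$ the right side is a trajectory of $g$ over $\gamma_s$. Hence $\phi$ is a smooth morphism that covers $\psi$, and $\phi(z_0)=w_0$. It is observable because $y$ and $\Lie_h y=F(y,v)$ are functions of $\psi\Delta$. \eop

\medskip
The same construction gives results with no regularity assumption.

\begin{corollary}\label{free}
Let $\psi:LS\to LS'$ be a global morphism.
\begin{enumerate}
\item Near each point of an open dense subset of $T^*M$, it is covered by an observable morphism.
\item If every extremal arc of $LS'$ has corank zero, it is covered by a unique observable morphism defined on all of $T^*M$.
\item If $\mu=\nu$, this morphism exists and is a factorization whenever $\psi$ is. So in this case $(*)$ holds literally and globally.
\end{enumerate}
\end{corollary}

Proof. 1. Independent equations stay independent, so the corank of $\gamma_s$ is constant near any $s\in S$ at which it is least. The construction applies near such an $s$, and $S$ may be arbitrarily small. The zeros of $h$ are nowhere dense, since $\partial\dot q/\partial p=f_u\hat u_p\ne0$.

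2. Let $s$ range over a neighbourhood of an arbitrary point of $T^*M$, instead of $S$. The unique solution $\xi(s)$ is smooth and does not depend on $\varepsilon$. By uniqueness the multiplier of $\gamma_s$ is $t\mapsto\xi(e^{th}s)$. So $\phi(s)=(\xi(s),y(0,s))$ is the required morphism.

3. Here $F_v$ is invertible, so all coranks are zero, $\Delta'$ is a diffeomorphism, and $\phi=(\Delta')^{-1}\psi\Delta$. \eop

\section{Corank near a Regular Point}

It remains to translate regularity into constancy of the corank. The tool is the controllability matrix of a time-varying linear system \cite{sm}. Related rank computations, and the use of polynomial dependence on the covector, appear in the theory of ample geodesics \cite{abr}, \cite{jmz}. No result of these papers is assumed.

\begin{lemma}\label{corank}
In part 2 of Proposition~\ref{main}, if $S$ and $\varepsilon$ are small, then every $\gamma_s$ has corank $2\nu-r(w_0)$.
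\end{lemma}

Proof. Along an extremal of $LS'$ put
$$
B_0=F_v,\qquad B_{j+1}=\dot B_j-F_yB_j,\qquad B=(B_0,B_1,\dots).
$$
Setting $v=\hat v$ and reading the dot as $\Lie_g$, we may also regard the $B_j$ as matrix functions on $T^*N$. Let $\rho=r(w_0)-\nu$.

\emph{(a) On $T^*N$ we have $r=\nu+\rank B$.} Modulo the components of $dy$,
$$
d\Lie_g y\equiv F_v\,dv,\qquad dx\,B_0\equiv-dv^{\top}\mathcal{T}_{vv},
$$
the second by (\ref{stat}). So, together with $dy$, each of $d\Lie_g y$, $dv$ and $dx\,B_0$ generates the same module of 1-forms. Modulo this module, (\ref{adj}) gives $\Lie_g\,dx\equiv-dx\,F_y$, whence $\Lie_g(dx\,B_j)\equiv dx\,B_{j+1}$. By induction, the forms $d\Lie_g^jy$, $j\ge0$, generate the same module as $dy$ and $dx\,B$. This proves (a).

\emph{(b) Along every $\gamma_s$ we have $\rank B\le\rho$.} By (a), the minors of $B$ of order $\rho+1$ vanish on an open neighbourhood $O$ of $w_0$. They are rational in $x$ on each affine fibre of $\Delta'$. Indeed, consider the functions $P/(\det\mathcal{T}_{vv})^k$, where $P$ is a polynomial in $x$ with coefficients smooth in $(y,v)$. They include the entries of $B_0$, $\Lie_g y$ and $\Lie_g x$, and also of $\Lie_g v$, as one sees by differentiating (\ref{stat}). So they form a ring that is stable under $\Lie_g$ and contains the entries of $B$. The minors therefore vanish on all fibres over the open set $\Delta'(O)$. This set contains every $\gamma_s$ when $S$ and $\varepsilon$ are small.

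\emph{(c) The corank is $\nu-\rho$.} Along $\gamma_s$ the $B_j$ are smooth in $(t,s)$. Choose $\rho$ columns $b_1,\dots,b_\rho$ of $B$ that are independent at $(0,z_0)$. For small $S$ and $\varepsilon$ they stay independent, and by (b) every column is a combination of them with smooth coefficients.

The differences of multipliers of $\gamma_s$ are the solutions of $\dot\eta=-\eta F_y$ for which $\eta B_0$ vanishes identically. Every solution of $\dot\eta=-\eta F_y$ satisfies
$$
\frac{d}{dt}(\eta B_j)=\eta B_{j+1}.
$$
So $\eta B_0$ vanishes identically if and only if all the $\eta b_k$ do. The same formula shows that the $\eta b_k$ satisfy a homogeneous linear system of differential equations. They therefore vanish identically if and only if they vanish at $t=0$. These are $\rho$ independent conditions on $\eta(0)$. \eop

\medskip
Proposition~\ref{main} is now proved.

\section{Rank of the Morphism}

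We turn to the remaining assertion of $(*)$, that $\phi$ can be taken to be a submersion. Below, $y$ also denotes the state component of $\psi\Delta$.

\begin{proposition}\label{rank}
Let $LS$ and $LS'$ be non-degenerate with $\nu\le n$. Let $h(z_0)\ne0$ and let $w_0$ be regular. Then the following are equivalent.
\begin{enumerate}
\item There is a local morphism $\psi:LS\to LS'$ that pairs $z_0$ with $w_0$ and for which the functions $\Lie_h^jy^i$, $j\ge0$, have rank $r(w_0)$ at $z_0$.
\item There is an observable local factorization $\phi:HS\to HS'$ with $\phi(z_0)=w_0$.
\end{enumerate}
Given either mapping, the other can be chosen so that $\phi$ covers $\psi$ near $z_0$. In particular, $\psi$ is then a local factorization.
\end{proposition}

Proof. Under either condition, Proposition~\ref{main} gives morphisms $\phi$ and $\psi$ such that $\phi$ is observable, covers $\psi$, and sends $z_0$ to $w_0$. Let $E$ be the tangent space of $T^*N$ at $w_0$, and let $K\subset E$ be the common kernel of the $d\Lie_g^jy^i$. Since $\Lie_h^jy=\phi^*\Lie_g^jy$, the rank condition says that
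\begin{equation}\label{trans}
\im d\phi(z_0)+K=E.
\end{equation}

(2) $\Rightarrow$ (1). A submersion satisfies (\ref{trans}).

(1) $\Rightarrow$ (2). The initial points of the trajectories over $\gamma_{z_0}$ form an affine space of dimension $2\nu-r(w_0)=\dim K$. All the $\Lie_g^jy^i$ are constant on it, so its tangent space is $K$. Hence, by changing the free coordinates of $\xi(s)$ in (\ref{lift}) while keeping their values at $z_0$, we can add any linear mapping $T_{z_0}S\to K$ to the restriction of $d\phi(z_0)$ to $T_{z_0}S$.

Since $d\phi$ always takes $h$ to $g$, it suffices to make the induced mapping
$$
A:T_{z_0}S\to E/\mathbb{R}g(w_0)
$$
surjective. The two spaces have dimensions $2n-1\ge2\nu-1$, so $\dim\ker A$ is at least the codimension of $\im A$. By (\ref{trans}), the image of $K$ in the quotient contains a complement $C$ of $\im A$. Add to $A$ a mapping that takes $\ker A$ onto $C$ and vanishes on a complement of $\ker A$. The sum is surjective. \eop

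\medskip
Section 2 of \cite{bo} describes a factor system informally as one in which every trajectory has a preimage. If this is required of $\psi$, the rank condition holds at almost all regular points.

\begin{corollary}
Let $\nu\le n$, and let a global morphism $\psi$ pair every point of $T^*N$ with some point of $T^*M$. Then for almost every regular $w_0$ there is an observable local factorization onto a neighbourhood of $w_0$ that covers $\psi$.
\end{corollary}

Proof. Near a regular point choose $r$ independent functions among the $\Lie_g^jy^i$. They form a submersion $I$ into $\mathbb{R}^r$. The corresponding functions $\Lie_h^jy^i$ form a mapping $J:T^*M\to\mathbb{R}^r$. By Sard's theorem, $I(w_0)$ is a regular value of $J$ for almost every $w_0$ in this neighbourhood. Also $\Lie_gy\ne0$ almost everywhere, since $F_v\hat v_x\ne0$. Take $w_0$ with both properties and a point $z_0$ paired with it. Then $h(z_0)\ne0$ and $J(z_0)=I(w_0)$, so $dJ(z_0)$ has rank $r$. The rank of all the $\Lie_h^jy^i$ at $z_0$ cannot exceed $r$, by Proposition~\ref{main}. So Proposition~\ref{rank} applies. \eop

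\medskip
Without some additional condition the assertion fails.

\medskip
{\bf Example 1.} Let $LS$ be
\begin{gather*}
\int_0^T\tfrac12(u_1^2+u_2^2+u_3^2+q_2^2)\,dt\to extr,\\
\dot q_1=u_1,\qquad \dot q_2=u_2,\qquad \dot q_3=q_4,\qquad \dot q_4=u_3,
\end{gather*}
and let $LS'$ be
$$
\int_0^T\tfrac12(v^2+y_3^2)\,dt\to extr,\qquad
\dot y_1=y_2,\quad \dot y_2=y_3,\quad \dot y_3=v.
$$
Here $\nu=3<n=4$. Both systems are non-degenerate, linear and controllable, with convex costs, so their extremals are exactly their minimizers with fixed ends. By linearity, every point other than an equilibrium is regular. We have $\hat u=(p_1,p_2,p_4)$ and
$$
h=p_1\partial_{q_1}+p_2\partial_{q_2}+q_2\partial_{p_2}
+q_4\partial_{q_3}+p_4\partial_{q_4}-p_3\partial_{p_4}.
$$
Equations (\ref{adj}), (\ref{stat}) read
$$
\dot x_1=0,\qquad \dot x_2=-x_1,\qquad \dot x_3=y_3-x_2,\qquad x_3=v.
$$

Let $\psi$ be the linear surjection
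$$
y_1=q_1+q_2,\qquad y_2=u_1+u_2,\qquad y_3=q_2,\qquad v=u_2.
$$
On an extremal of $LS$ we have $\dot u_1=0$ and $\dot u_2=q_2$. So its image satisfies $\dot y=F(y,v)$ and has the multiplier $x=(0,0,u_2)$. Thus $LS'$ is a factorization of $LS$.

Now let $\phi$ be \emph{any} observable morphism on a ball in $T^*M$, whether or not it covers $\psi$. Put $Y_j=\Lie_h^j(y_1\circ\phi)$. Then $Y_0,\dots,Y_5$ are the pullbacks of
$$
y_1,\quad y_2,\quad y_3,\quad x_3,\quad y_3-x_2,\quad x_3+x_1,
$$
which are coordinates on $T^*N$. By observability, $\partial_{p_3}$ annihilates $Y_0,\dots,Y_3$. If a field $X$ annihilates $Y_j$ and $Y_{j+1}$, then $[X,h]$ annihilates $Y_j$. Since
$$
[\partial_{p_3},h]=-\partial_{p_4},\qquad
[\partial_{p_4},h]=\partial_{q_4},\qquad
[\partial_{q_4},h]=\partial_{q_3},
$$
the function $Y_0$ depends only on $q_1,q_2,p_1,p_2$. By the form of $h$, so does every $Y_j$. Hence $\phi$ has rank at most $4$, while $\dim T^*N=6$. So $HS'$ is not an observable factorization of $HS$, even locally.

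\section{Conclusion}

For non-degenerate systems, lifting a morphism to the Hamiltonian systems amounts to choosing multipliers smoothly along a family of extremals. This is a linear problem with parameters. It can be solved locally wherever the source field does not vanish and the corank is constant, and in particular near the regular points of \cite{bo}.

Full rank of the lift is a separate question. It follows from full rank of the original morphism when the factor system has as many controls as states. In general it does not, because a mapping onto the space of states and controls may reach only a lower-dimensional family of extremals. For $\nu\le n$ and near regular points, the rank condition of Proposition~\ref{rank} is exactly what must be added.

\end{document}
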